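\documentclass{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{pf}{\par\noindent\textbf{Proof. }}{\hfill$\Box$\par\medskip}

\begin{document}

\title{A Short Proof of the Error Lower Bound for\\
Constant Step-size Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding, Chen, Li and Zhu proved an explicit asymptotic lower bound on the mean
squared error of constant step-size Stochastic Gradient Descent (SGD), assuming
Lipschitz gradients but no convexity. We derive their theorem, with the same
constant, by pairing the error with one test vector. The Cauchy--Schwarz
inequality gives a linear recursion for the root mean square error, and the
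theorem follows by iterating it. The proof also removes one of the two original
step-size conditions and gives a bound at every iteration. An example shows that
the remaining condition cannot be relaxed.
\end{abstract}

\section{Introduction}

Stochastic Gradient Descent (SGD) is a standard method for minimizing a large sum
of loss functions~\cite{BCN}. With a constant step-size, its iterates generally
keep fluctuating instead of settling at the minimizer.

Upper bounds on this fluctuation are well understood. Moulines and Bach~\cite{MB}
give non-asymptotic estimates, and Gower et al.~\cite{Gower} treat general
sampling schemes. Most lower bounds concern special objectives. Jentzen and von
Wurstemberger~\cite{JW} find sharp rates for a quadratic problem with decaying
step-size. Drori and Shamir~\cite{DS} and Grimmer and Shen~\cite{GS} construct
worst-case instances. Dereich, Graeber and Jentzen~\cite{DGJ} prove
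non-convergence results for SGD and its adaptive variants when the step-size does
not tend to zero.

The closest work is that of Ding, Chen, Li and Zhu~\cite{DCLZ}. Their main
result~\cite[Theorem~3.3]{DCLZ} applies to \textbf{every} finite sum with
Lipschitz gradients, convex or not. Their proof, the only one we know of, has
three stages. It expands the mean squared error into three terms and estimates
each, which gives a nonlinear recursion. It then bounds the $\limsup$ through an
auxiliary quadratic. Finally it bounds the $\liminf$ through a second quadratic
and a case distinction, under an extra condition on the step-size.

We do not expand the squared error. Instead we use two orthogonal directions in
which the new error can be bounded from below: the old error, and the gradient
noise at the minimizer. This has the following consequences:
\begin{enumerate}
\item The root mean square error obeys a linear recursion whose fixed point is
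exactly the constant of~\cite{DCLZ} (Theorem~\ref{thm:rec}).
\item Iterating it proves the main theorem of~\cite{DCLZ} without the extra
step-size condition, and in non-asymptotic form (Theorem~\ref{thm:main}). Their
uniform lower bound follows too (Theorem~\ref{thm:unif}).
\end{enumerate}

\section{Preliminaries}

The setting is that of~\cite{DCLZ}. Let $f_1,\dots,f_J:\mathbb{R}^d\to\mathbb{R}$
be differentiable, let $f=\frac1J\sum_{j}f_j$, and let $\theta^\dagger$ be a
minimizer of $f$. We use only that $\nabla f(\theta^\dagger)=0$. SGD with
step-size $\eta>0$ is the iteration
\[
\theta_{k+1}=\theta_k-\eta\nabla f_{\gamma_k}(\theta_k),
\]
where the indices $\gamma_k$ are independent and uniform on $\{1,\dots,J\}$. The
starting point is deterministic, or square integrable and independent of the
indices. The Euclidean norm is written $|\cdot|$.

\begin{assumption}\label{ass}
Lipschitz gradients: $\nabla f$ is $L$-Lipschitz with $L>0$, and each
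$\nabla f_j$ is $L_j$-Lipschitz.
\end{assumption}

In~\cite{DCLZ}, $L$ and $L_j$ are called $\lambda_{\max,0}$ and
$\lambda_{\max,j}$. As in that paper, put
\[
D_0=\Big(\frac1J\sum_{j=1}^J|\nabla f_j(\theta^\dagger)|^2\Big)^{1/2},\qquad
\Lambda=\Big(\frac1J\sum_{j=1}^J L_j^2\Big)^{1/2},\qquad
z_0=\frac{D_0}{2L}\Big(\sqrt{\eta^2\Lambda^2+2\eta L}-\eta\Lambda\Big).
\]
Write $t=\sqrt{\eta^2\Lambda^2+2\eta L}-\eta\Lambda>0$ for the last factor. Thus
\begin{equation}\label{eq:t}
\frac{t^2}{2}+t\eta\Lambda=\eta L,\qquad tD_0=2Lz_0 .
\end{equation}
For square integrable random vectors we use the inner product
$(X,Y)=\E\langle X,Y\rangle$ and the norm $\|X\|=(X,X)^{1/2}$.

\section{Main Results}

The error, its root mean square and its mean square are
\[
e_k=\theta_k-\theta^\dagger,\qquad r_k=\|e_k\|,\qquad \cR_k=r_k^2 .
\]
Each $r_k$ is finite because the gradients grow at most linearly. There are two
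steps. Subsection~\ref{sec:rec} bounds $r_{k+1}$ in terms of $r_k$, and
Subsection~\ref{sec:nonconvex} states what iteration of this bound gives.

\subsection{Key Recursive Inequality}\label{sec:rec}

\begin{theorem}\label{thm:rec}
Let $c=1+t^2/2$ and $\rho=1-2\eta L/c$. Under Assumption~\ref{ass}, for all
$k\ge0$,
\begin{equation}\label{eq:rec}
r_{k+1}-z_0\ \ge\ \rho\,(r_k-z_0).
\end{equation}
\end{theorem}

\begin{remark}
The proof uses two known ideas.
\begin{itemize}
\item Comparing a stochastic gradient with its value at $\theta^\dagger$ is
standard in upper bounds~\cite{MB,Gower}. It is also done in~\cite{DCLZ}, where
the resulting cross term is estimated by Cauchy--Schwarz as in~\eqref{eq:v} below.
\item Bounding a second moment from below by correlation with a test variable is
classical. It is how the Cram\'er--Rao inequality is proved.
\end{itemize}
What we add is the choice of test vector, which makes the recursion linear.
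\end{remark}

\begin{pf}
Let $g=\nabla f_{\gamma_k}(\theta_k)$ and $\xi=\nabla f_{\gamma_k}(\theta^\dagger)$,
so that $e_{k+1}=e_k-\eta g$. The index $\gamma_k$ is uniform and independent of
$\theta_k$. Averaging over it, and using $\nabla f(\theta^\dagger)=0$ and
Assumption~\ref{ass}, we have
\[
\E[g\mid\theta_k]=\nabla f(\theta_k),\quad \E[\xi\mid\theta_k]=0,\quad
\|\xi\|=D_0,\quad \|\nabla f(\theta_k)\|\le Lr_k,\quad \|g-\xi\|\le\Lambda r_k .
\]
In particular $(e_k,\xi)=0$. So $u=e_k/r_k$ and $v=-\xi/D_0$, with $0/0$ read as
$0$, are orthogonal and have norm at most $1$. Since $u$ is a function of
$\theta_k$, Cauchy--Schwarz gives
\begin{align}
(e_{k+1},u)&=r_k-\eta\,(\nabla f(\theta_k),u)\ \ge\ r_k-\eta Lr_k,\label{eq:u}\\
(e_{k+1},v)&=\eta D_0-\eta\,(g-\xi,v)\ \ge\ \eta D_0-\eta\Lambda r_k.\label{eq:v}
\end{align}
The test vector $u+tv$ has norm at most $\sqrt{1+t^2}<c$. Therefore
\begin{equation}\label{eq:test}
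c\,r_{k+1}\ \ge\ (e_{k+1},u+tv)\ \ge\ (1-\eta L-t\eta\Lambda)\,r_k+t\eta D_0
\ =\ (c-2\eta L)\,r_k+2\eta Lz_0,
\end{equation}
where the equality is~\eqref{eq:t}. Divide by $c$ and subtract $z_0$.
\end{pf}

\subsection{Potentially Non-Convex Objective}\label{sec:nonconvex}

If $2\eta L\le1$, then $0<\rho<1$ because $c>1$. So~\eqref{eq:rec} can be
iterated, and this is all that the next two theorems require. The few remaining
lines are in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\eta\le\frac1{2L}$.
\begin{itemize}
\item \textbf{Non-asymptotic bound:} for all $k\ge0$,
\begin{equation}\label{eq:finite}
\cR_k^{1/2}\ \ge\ \rho^k\,\cR_0^{1/2}+(1-\rho^k)\,z_0 .
\end{equation}
\item \textbf{Asymptotic bound:}
\begin{equation}\label{eq:asym}
\limsup_{k\to\infty}\cR_k\ \ge\ \liminf_{k\to\infty}\cR_k\ \ge\ z_0^2 .
\end{equation}
\end{itemize}
\end{theorem}

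\begin{remark}
We compare this with~\cite{DCLZ}.
\begin{itemize}
\item Theorem~3.3 there gives $\limsup\cR_k\ge z_0^2$ for $\eta<\frac1{2L}$. It
gives $\liminf\cR_k\ge z_0^2$ if in addition
\begin{equation}\label{eq:extra}
z^*:=\frac{\eta^2\Lambda D_0}{1-2\eta L}\le z_0 .
\end{equation}
Both assertions are contained in~\eqref{eq:asym}, which does not
need~\eqref{eq:extra}.

\item The recursion used there is $r_{k+1}^2\ge h(r_k)$, where
$h(z)=(1-2\eta L)z^2-2\eta^2\Lambda D_0z+\eta^2D_0^2$. By itself it cannot give
the $\liminf$ bound when~\eqref{eq:extra} fails. Indeed, $z^2-h(z)$ increases on
$[0,\infty)$ and vanishes at $z_0$, while $h$ is smallest at $z^*$. If $z^*>z_0$,
a sequence obeying that recursion can descend to $z^*$ in finitely many steps,
drop to $\max\{h(z^*),0\}^{1/2}<z_0$, jump up, and repeat.

\item If $f$ is $\mu$-strongly convex, Theorem~3.2 there assumes
$\eta<\mu/(\Lambda^2+L^2)$. This implies $\eta<\frac1{2L}$ since $\mu\le\Lambda$.
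By~\eqref{eq:t}, $2Lz_0^2=\eta D_0^2-2\eta\Lambda D_0z_0$. So any
$C\ge D_0^2/(2L)$ satisfies $z_0^2\le C\eta$, and~\eqref{eq:asym} yields
\[
\liminf_{k\to\infty}\cR_k\ \ge\
\frac{\eta D_0^2-2C^{1/2}\eta^{3/2}\Lambda D_0}{2L}.
\]
Their constant $C_4\ge D_0^2/(2\mu)$ is such a $C$, so their asymptotic lower
bound in the strongly convex case follows as well. We do not treat the other
estimates for that case.
\end{itemize}
\end{remark}

The same recursion shows how $\cR_k$ behaves on either side of $z_0^2$.

\begin{theorem}\label{thm:unif}
Let Assumption~\ref{ass} hold and let $\eta\le\frac1{2L}$. Then, for all $k\ge0$:
\begin{itemize}
\item $\cR_k\ge\min\{\cR_0,z_0^2\}$, with strict inequality for $k\ge1$ unless
$\cR_0=D_0=0$;
\item $\cR_k<z_0^2$ implies $\cR_{k+1}>\cR_k$;
\item $\cR_k\ge z_0^2$ implies $\cR_m\ge z_0^2$ for all $m>k$.
\end{itemize}
\end{theorem}

This is~\cite[Theorem~3.4]{DCLZ} without condition~\eqref{eq:extra}. The first
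inequality is printed there as strict for all $k\ge0$. The exceptions above are
needed: equality holds at $k=0$ if $\cR_0\le z_0^2$, and at every $k$ if
$\cR_0=D_0=0$.

\section{Examples}

Two examples with $d=1$, $J=2$ and $\theta^\dagger=0$ show how sharp
Theorem~\ref{thm:main} is. The proofs above do not depend on them.

\subsection{SGD with a Small Step-size}

Take the standard example $f_{1,2}(\theta)=L\theta^2/2\pm D_0\theta$ with $D_0>0$,
so that $\Lambda=L$. Here $\cR_{k+1}=(1-\eta L)^2\cR_k+\eta^2D_0^2$. For
$\eta L<2$ this gives
\[
\lim_{k\to\infty}\cR_k=\frac{\eta D_0^2}{L(2-\eta L)} .
\]
As $\eta\to0$, this limit and $z_0^2$ are both asymptotic to $\eta D_0^2/(2L)$.
So~\eqref{eq:asym} is exact to leading order.

\subsection{SGD with a Step-size above the Threshold}

For every value of $\eta L$ in $(\frac12,1)$, the $\liminf$ bound can fail. Take
$\eta=1$, $L\in(\frac12,1)$ and
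\[
f_{1,2}'(\theta)=L\theta\pm D_0\max\{1-|\theta|,0\}.
\]
Then $f'(\theta)=L\theta$ and $\Lambda=L+D_0$. Hence
$z_0=D_0/(\Lambda+\sqrt{\Lambda^2+2L})$ tends to $\frac12$ as $D_0\to\infty$.

Put $q=1-L<\frac12$. Fix an interval $I=[x-\delta,x+\delta]\subset(q,\frac12)$
with $\delta>0$, and let $\kappa=x/(1-x)<1$. Choose $D_0=\kappa q^{-n}$, with the
integer $n$ so large that $q^n\le(1-\kappa)\delta$ and $z_0>x+\delta$.

Suppose $|\theta_k|\in I$. Then
$q^n\theta_{k+1}=q^{n+1}\theta_k\mp\kappa(1-|\theta_k|)$. Since $\kappa(1-x)=x$,
either sign gives
\[
\big|\,q^n|\theta_{k+1}|-x\,\big|\ \le\ q^n+\kappa\delta\ \le\ \delta .
\]
Thus $q^n|\theta_{k+1}|\in I$, and so $q^i|\theta_{k+1}|>1$ for $0\le i<n$. Each
of the next $n$ steps is therefore multiplication by $q$, and
$|\theta_{k+n+1}|\in I$. Starting from $\theta_0=x$, every sample path has
$|\theta_k|\in I$ whenever $n+1$ divides $k$. It follows that
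$\liminf\cR_k\le(x+\delta)^2<z_0^2$.

\section{Conclusion}

The old error and the gradient noise at the minimizer are orthogonal. Testing the
new error against one combination of them gives a linear recursion, and iterating
it proves the lower bound of Ding, Chen, Li and Zhu. The bound holds for the
$\liminf$ whenever $\eta L\le\frac12$, and the number $\frac12$ cannot be
increased.

\begin{thebibliography}{9}

\bibitem{BCN} L.~Bottou, F.~E. Curtis and J.~Nocedal. Optimization methods for
large-scale machine learning. \emph{SIAM Review} 60(2):223--311, 2018.

\bibitem{DGJ} S.~Dereich, R.~Graeber and A.~Jentzen. Non-convergence of Adam and
other adaptive stochastic gradient descent optimization methods for non-vanishing
learning rates. arXiv:2407.08100, 2024.

\bibitem{DCLZ} Z.~Ding, Y.~Chen, Q.~Li and X.~Zhu. Error lower bounds of constant
step-size stochastic gradient descent. arXiv:1910.08212, 2019.

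\bibitem{DS} Y.~Drori and O.~Shamir. The complexity of finding stationary points
with stochastic gradient descent. arXiv:1910.01845, 2019.

\bibitem{Gower} R.~M. Gower, N.~Loizou, X.~Qian, A.~Sailanbayev, E.~Shulgin and
P.~Richt\'arik. SGD: General analysis and improved rates. arXiv:1901.09401, 2019.

\bibitem{GS} B.~Grimmer and Q.~Shen. Exact theory and optimal stepsizes for
stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

\bibitem{JW} A.~Jentzen and P.~von Wurstemberger. Lower error bounds for the
stochastic gradient descent optimization algorithm: Sharp convergence rates for
slowly and fast decaying learning rates. arXiv:1803.08600, 2018.

\bibitem{MB} E.~Moulines and F.~Bach. Non-asymptotic analysis of stochastic
approximation algorithms for machine learning. \emph{Advances in Neural
Information Processing Systems}, 451--459, 2011.

\end{thebibliography}

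\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:unif}}\label{app}

\begin{pf}
Since $\rho>0$, induction on~\eqref{eq:rec} gives $r_k-z_0\ge\rho^k(r_0-z_0)$,
which is~\eqref{eq:finite}. Since $\rho<1$, letting $k\to\infty$
gives~\eqref{eq:asym}. This proves Theorem~\ref{thm:main}.

For Theorem~\ref{thm:unif}, write~\eqref{eq:rec} as
$r_{k+1}\ge\rho r_k+(1-\rho)z_0$. The right side exceeds $r_k$ if $r_k<z_0$, and
is at least $z_0$ if $r_k\ge z_0$. This gives the last two assertions. The first
follows from~\eqref{eq:finite}, including strictness for $k\ge1$ when
$r_0\ne z_0$. If $r_0=z_0>0$, then every $r_k\ge z_0>0$. The first inequality
in~\eqref{eq:test} is then strict, because $\|u+tv\|<c$, and so $r_{k+1}>z_0$.
The only case left is $r_0=z_0=0$, that is, $\cR_0=D_0=0$.
\end{pf}

\end{document}
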